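\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\osd}{\textsc{Online Serial Dictator}}
\newcommand{\orp}{\textsc{Online Random Priority}}
\newcommand{\like}{\textsc{Like}}

\begin{document}

\title{Strategy-proofness in Online Fair Division\\ with Additive Utilities: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategy-proofness in Online Fair Division: A Simpler Proof}
\institute{}
\maketitle

\begin{abstract}
We study non-wasteful mechanisms that allocate items on arrival to agents with arbitrary non-negative additive utilities. Aleksandrov and Walsh showed that such a mechanism is strategy-proof iff it is a memoryless step mechanism. We derive this theorem from a single chain of inequalities that applies strategy-proofness twice. The same estimate gives their characterization of the mechanisms that are also envy-free ex ante, without induction. We then revisit three of their characterizations involving Pareto efficiency. If priority orders are drawn independently of the bids, two fail with three or more agents, and the third fails with four or more. We give short proofs of corrected versions.
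\end{abstract}

\section{Introduction}

A food bank has to hand out today's donations before it sees tomorrow's. It also has to rely on the charities to say what they need. Which allocation rules make honest answers the best ones? Aleksandrov and Walsh \cite{aw} answered this question for additive utilities and \emph{non-wasteful} mechanisms, which give each item to an agent who bids for it. Such a mechanism is strategy-proof iff it is a \emph{memoryless step} mechanism: an agent's chance of an item depends neither on the size of their positive bid for it nor on their own earlier bids. This is Theorem~1 of \cite{aw}. We regard it as the main theorem of that paper, since each later characterization that involves strategy-proofness rests on it.

We give a simpler proof, by showing directly that sincere bidding maximizes an agent's chance of \emph{each} item that they like. Making the last item more valuable cannot raise the agent's chance of it, or they would exaggerate. But an agent who values that item enough would sacrifice all the earlier items for any better chance of it. Hence, no better chance is available. Written out, this is one line of inequalities.

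We then turn to the results that \cite{aw} builds on this theorem. The same estimate shows that a non-wasteful mechanism that is strategy-proof and envy-free ex ante gives equal chances to all agents who like an item. For Pareto efficiency, we cannot reprove Theorems~7 and~8 and Corollary~2 of \cite{aw} as stated. With priority orders drawn independently of the bids, the two theorems are false for $n\geq3$ agents and the corollary is false for $n\geq4$. We give counterexamples and prove versions in which the priorities may depend on the instance. None of our proofs uses an outside result.

\section{Related Work}

The model and the \like\ mechanism come from work on food banks \cite{walsh,aagw}; see \cite{survey} for a survey. Related work studies the conflict between fairness and efficiency (e.g.\ \cite{zp}) and approximate fairness (e.g.\ \cite{nt,ctw}). The only proof of the main theorem that we know is the original one. It has three cases for sufficiency. For necessity, it has two arguments by contradiction, one for each property. The second of these passes to the first round at which two bid sequences give different probabilities, and then resets the agent's utilities.

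We keep three ideas from \cite{aw}: stopping the instance early, exchanging bids with utilities, and making the last item valuable. What is new is that one inequality yields both properties. This removes the cases, the choice of a first round and the resetting of earlier utilities. It also closes a gap in the original argument (see Example~\ref{exp:delta}).

Our treatment of envy-freeness is close in spirit to an observation of Gkatzelis, Psomas and Tan \cite{gpt}: with unnormalized utilities, equal splitting is essentially the only online rule that guarantees fair shares. Our two counterexamples adapt known constructions, namely the bossy mechanisms of Satterthwaite and Sonnenschein \cite{ss} and Fishburn's example of two random orders with the same choice probabilities \cite{fishburn}. Min-wise independence is due to Broder et al.\ \cite{bcfm}.

\section{Online and Additive Fair Division}

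An \emph{instance} has agents $N=\{1,\ldots,n\}$, items $o_1,\ldots,o_m$ in order of arrival, and utilities $u_{ij}\in\mathbb{R}_{\geq0}$ that add up over bundles. Agent $i$ \emph{likes} $o_j$ if $u_{ij}>0$, and reports a \emph{bid} $v_{ij}\in\mathbb{R}_{\geq0}$ for it. We allow items that nobody likes; Remark~\ref{rem:domain} shows that the main theorem does not depend on this convention.

A \emph{mechanism} maps each bid matrix, with any number of columns, to a distribution over allocations. It \emph{returns} the allocations that have positive probability. All our mechanisms are \emph{online}: the distribution of the allocation of $o_1,\ldots,o_j$ is determined by the bids for these items. Thus, we may stop an instance after $o_j$, or append items to it, without changing this distribution. A mechanism is \emph{non-wasteful} if it gives each item to a positive bidder when there is one, and discards it otherwise. We write $p_{ij}$ for the probability that $i$ receives $o_j$.

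We often fix an agent $i$ and the bids of all the others. We then drop the index $i$, write $u,v,w$ for possible rows of utilities or bids of this agent, and write $p_j(v)$ for their probability of $o_j$ when they bid $v$. With utilities $u$, their expected utility is
\[
u\cdot p(v)=\sum_{j=1}^m u_j\,p_j(v).
\]

\begin{definition} (SP)
A mechanism is \emph{strategy-proof (SP)} if $u\cdot p(v)\leq u\cdot p(u)$ for every number of items, every agent, all bids of the others and all rows $u,v$. It is \emph{online strategy-proof (OSP)} if this holds whenever $u$ and $v$ differ only in the last item.
\end{definition}

The next two definitions refer to sincere bids.

\begin{definition} (EF)
A mechanism is \emph{envy-free ex ante (EFA)} if $\sum_j u_{ij}p_{kj}\leq\sum_j u_{ij}p_{ij}$ for every instance and all $i,k\in N$.
\end{definition}

\begin{definition} (PE)
One outcome \emph{dominates} another if it gives every agent at least as much expected utility, and some agent more. A mechanism is \emph{Pareto efficient ex post (PEP)} if it never returns an allocation dominated by another allocation. It is \emph{Pareto efficient ex ante (PEA)} if its distribution is never dominated by another distribution over allocations.
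\end{definition}

Two mechanisms are \emph{ex ante equivalent} if they always have the same probabilities $p_{ij}$, and \emph{ex post equivalent} if they always have the same distribution over allocations.

\section{Three Mechanisms}

We need three of the non-wasteful mechanisms studied in \cite{aw}.

\begin{itemize}
\item \like: each item goes to one of its positive bidders, chosen uniformly at random.
\item \osd: an order of the agents is fixed in advance, and each item goes to its earliest positive bidder in this order.
\item \orp: the same rule is used with a uniformly random order.
\end{itemize}

We call an allocation \emph{serial} if \osd\ produces it on the given instance for some order. A random order is \emph{min-wise independent} if, for each non-empty $S\subseteq N$, every member of $S$ is earliest in $S$ with probability $1/|S|$. The uniform order is an example. Running \osd\ with any such order gives the same probabilities $p_{ij}$ as \like.

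\section{Strategy-Proofness}

We recall the two properties from \cite{aw}. Each is required for every agent, every item $o_j$ and all fixed bids of the others. In a \emph{step} mechanism, $p_j(v)$ is zero if $v_j=0$ and is unchanged when one positive value of $v_j$ is replaced by another. In a \emph{memoryless} mechanism, $p_j(v)$ is unchanged when $v_1,\ldots,v_{j-1}$ are altered. A non-wasteful mechanism always has $p_j(v)=0$ if $v_j=0$. It is therefore a memoryless step mechanism iff each $p_j$ is constant on the rows with $v_j>0$, that is, iff
\begin{equation}\label{eq:max}
p_j(v)\leq p_j(u)\qquad\text{for all $j$ and all rows $u,v$ with $u_j>0$.}
\end{equation}

\begin{theorem}\label{thm:main}
A non-wasteful online mechanism is strategy-proof iff it is a memoryless step mechanism.
\end{theorem}

\begin{proof}
Multiplying (\ref{eq:max}) by $u_j$ and summing over $j$ gives strategy-proofness.

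Conversely, assume strategy-proofness, take $u,v$ with $u_j>0$, and stop the instance after $o_j$. Let $s=u_1+\cdots+u_{j-1}$ and $w=(u_1,\ldots,u_{j-1},T)$ for $T>0$. Bidding $w$ in place of $u$ affects only $o_j$, and does not help an agent with utilities $u$. So $p_j(w)\leq p_j(u)$. Nor does bidding $v$ help an agent with utilities $w$. Hence,
\[
T\,p_j(v)\;\leq\;w\cdot p(v)\;\leq\;w\cdot p(w)\;\leq\;s+T\,p_j(w)\;\leq\;s+T\,p_j(u).
\]
Dividing by $T$ and letting $T\to\infty$ gives (\ref{eq:max}). \qed
\end{proof}

To expose a mechanism with memory, the proof in \cite{aw} uses the fixed utilities $(1,\ldots,1,j)$. The next example shows that no fixed last entry is large enough.

\begin{example}\label{exp:delta}
Take two agents and $0<\delta\leq1/2$. Run \like, with one exception: if agent 1 bids zero for $o_1$ and both bid positively for $o_2$, then agent 1 gets $o_2$ with probability $1/2+\delta$. This step mechanism is not memoryless. Let agent 2 like both items and agent 1 have utilities $(1,T)$. Bidding zero for $o_1$ changes agent 1's expected utility by $\delta T-1/2$, so it pays only if $T>1/(2\delta)$. \qed
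\end{example}

\begin{remark}\label{rem:domain}
In \cite{aw}, items that nobody likes are assumed away as they can be discarded, and bids and utilities are then treated as interchangeable. Suppose that SP is demanded only when the utility matrix has no zero column. As $w$ and $u$ have the same zeros, our proof still gives (\ref{eq:max}) whenever $u$ is a row of such a matrix, and so proves the theorem on that domain.

In fact, (\ref{eq:max}) then follows at every matrix $B$. Stop after $o_j$, and let $L\neq\emptyset$ be the set of its positive bidders. Let $c_i(B)$ be the supremum of $p_{ij}$ as row $i$ of $B$ varies. For $S\subseteq L$, obtain $B^S$ by filling the rows in $S$ with ones, and put $F(S)=\sum_{i\in L}c_i(B^S)$. If $S\neq\emptyset$, then $B^S$ has no zero column, so $F(S)=\sum_{i\in L}p_{ij}(B^S)=1$. As $c_i(B^S)$ does not depend on whether $i\in S$, we have $\sum_{S\subseteq L}(-1)^{|S|}F(S)=0$, and so $F(\emptyset)=1$ too. Both sides of $p_{ij}(B)\leq c_i(B)$ thus sum to 1 over $L$. Equality follows, which is (\ref{eq:max}).
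\end{remark}

Theorem~2 of \cite{aw} needs only the observation that a last bid affects only the last item.

\begin{theorem}\label{thm:osp}
A non-wasteful online mechanism is OSP iff it is a step mechanism.
\end{theorem}

\begin{proof}
If $u$ and $v$ differ only in the last item $o_j$, the gain from bidding $v$ is $u_j(p_j(v)-p_j(u))$. So OSP is (\ref{eq:max}) restricted to such pairs, which is the step property. \qed
\end{proof}

\section{Envy-Freeness}

The estimate in Theorem~\ref{thm:main} also works when an agent looks at the share of another agent rather than at the result of another bid. This gives Theorem~3 of \cite{aw}, together with its Propositions~1 and~2, whose proofs are omitted there.

\begin{theorem}\label{thm:ef}
For a non-wasteful online mechanism, the following are equivalent: (a) it is SP and EFA; (b) it is EFA, and it is a step or a memoryless mechanism; (c) it is ex ante equivalent to \like.
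\end{theorem}

\begin{proof}
Under (c), the mechanism is a memoryless step mechanism and $p_{kj}\leq p_{ij}$ whenever $i$ likes $o_j$. So (c) implies (a), and (a) implies (b), by Theorem~\ref{thm:main}.

Assume (b). Let $i$ be one of exactly $\ell$ agents who like $o_j$, let $u$ be their utilities, and stop the instance after $o_j$. For $T>0$, replace $u$ by
\[
w=(u_1,\ldots,u_{j-1},Tu_j)\qquad\text{or}\qquad w=(u_1/T,\ldots,u_{j-1}/T,u_j),
\]
using the first row for a step mechanism and the second for a memoryless one. Then $p_j(w)=p_j(u)$. In the new instance, some agent gets $o_j$ with probability at least $1/\ell$, and $i$ does not envy that agent. Hence,
\[
w_j/\ell\;\leq\;w\cdot p(w)\;\leq\;w_1+\cdots+w_{j-1}+w_j\,p_j(u).
\]
Dividing by $w_j$ and letting $T\to\infty$ gives $p_j(u)\geq1/\ell$. This holds for all $\ell$ agents, and their probabilities sum to 1. So each probability equals $1/\ell$. \qed
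\end{proof}

\section{Pareto Efficiency}

According to \cite{aw}, a non-wasteful SP and PEP mechanism is ex post equivalent to a lottery over \osd\ mechanisms (Theorem~7). It is said to be equivalent to a single one if it is also PEA (Theorem~8), and to \orp\ if it is also EFA (Corollary~2). We first prove corrected versions, and then show why the corrections are needed.

\begin{theorem}\label{thm:pep}
A non-wasteful online step mechanism is PEP iff it returns only serial allocations. It is PEP and PEA iff, on each instance, it returns just one allocation and this allocation is serial.
\end{theorem}

\begin{proof}
No distribution dominates a serial allocation. To be no worse off, the first agent must keep their bundle with probability 1, then so must the second, and so on. These bundles contain every item that anybody likes. This proves both ``if'' directions.

Assume PEP, and fix an instance and a non-empty $S\subseteq N$. Say that $i\in S$ \emph{leads} $S$ in an allocation if no other member of $S$ holds an item that $i$ likes. We claim that $S$ has a leader with probability 1. Append an item $a$ liked by exactly the members of $S$, and let $E_i$ be the event that $i$ leads $S$ just after $a$ is allocated. A leader must hold $a$, so these events are disjoint. Choose $\epsilon,H>0$ such that all positive utilities so far lie strictly between $\epsilon$ and $H$. Append a second item $b$, worth $H$ to the members of $S$ and 0 to the others. Let $q_i$ be the probability that $i$ gets $b$.

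Now lower the utility of one agent $i\in S$ for $b$ to $\epsilon$. This changes neither $q_i$, by the step property, nor $\Pr(E_i)$. Whenever $i$ gets $b$, the event $E_i$ has occurred. Otherwise, another member of $S$ holds an earlier item that $i$ likes, and both gain by swapping it for $b$. Hence, $\sum_{i\in S}\Pr(E_i)\geq\sum_{i\in S}q_i=1$. A leader after $a$ was also a leader before $a$, so the claim follows.

Given a returned allocation, put a leader of $N$ first, a leader of the remaining agents second, and so on. Agents like the items that they hold, and none that a later agent holds. So the allocation is serial.

Finally, suppose that two allocations are returned on some instance. Then some item $o$ goes to each of two agents with positive probability, and both like it. With $\epsilon,H$ chosen as before, append an item $b$ worth $H$ to these two agents and 0 to the others. One of them, $i$, gets $b$ with positive probability, and still does when their utility for it is lowered to $\epsilon$. Both agents then gain if $i$ trades a small probability of $b$ for the same probability of $o$. So the mechanism is not PEA. \qed
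\end{proof}

By Theorem~\ref{thm:main}, the non-wasteful SP and PEP mechanisms are thus exactly the memoryless step mechanisms that return only serial allocations. Among these, the PEA mechanisms are the deterministic ones. We can identify the EFA mechanisms as well.

\begin{corollary}\label{cor:orp}
A non-wasteful online mechanism is SP, PEP and EFA iff, on each instance, its distribution is that of \osd\ with some min-wise independent random order, which may depend on the instance. For $n\leq3$, this holds iff it is ex post equivalent to \orp.
\end{corollary}

\begin{proof}
Such a mechanism has the probabilities of \like\ and returns only serial allocations, so Theorems~\ref{thm:ef} and~\ref{thm:pep} give the three properties. Conversely, for each non-empty $S\subseteq N$, append an item liked by exactly the members of $S$. By Theorems~\ref{thm:main} and~\ref{thm:pep}, each returned allocation is produced by some order. Choosing one for each gives a random order that reproduces the mechanism on the longer instance, and hence on the original one. The earliest member of $S$ gets the item appended for $S$, so the order is min-wise independent by Theorem~\ref{thm:ef}.

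For $n\leq2$, such an order is clearly uniform. For $n=3$, the order $(x,y,z)$ has probability $\Pr(y\text{ precedes }z)-\Pr(y\text{ is first})=1/2-1/3=1/6$. \qed
\end{proof}

A memoryless step mechanism may still let one agent's bids decide between two other agents. For this reason, Theorems~7 and~8 of \cite{aw} fail when the order, or its distribution, is fixed before the bids.

\begin{example}\label{exp:bossy}
Let $n\geq3$. Allocate serially in the order $(1,2,3,\ldots,n)$ if agent 3 bids positively for $o_1$, and in the order $(2,1,3,\ldots,n)$ otherwise. Only agent 3 can affect the order, and their bundle is the same under both. So this is a memoryless step mechanism, and it is SP, PEP and PEA. It gives $o_1$ to agent 1 if everybody likes it, but to agent 2 if only agents 1 and 2 do. No fixed distribution over orders does both. \qed
\end{example}

Corollary~2 of \cite{aw} fails for a different reason: with four or more agents, a min-wise independent order need not be uniform.

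\begin{example}\label{exp:four}
Let $n\geq4$. Start from the uniform distribution, and move the probabilities of the orders $1234$ and $2143$ to $1243$ and $2134$, where any further agents follow in increasing order. In these four orders, the earliest member of a set depends only on the ranking of $\{1,2\}$ if the set meets $\{1,2\}$, and only on the ranking of $\{3,4\}$ otherwise. The old pair and the new pair both contain each of these rankings once. So the new distribution is min-wise independent, and the resulting mechanism is SP, PEP and EFA. Let $o_1$ be liked by agents 1 and 2 only, and $o_2$ by agents 3 and 4 only. Agents 1 and 3 both receive an item with probability $1/4-1/n!$, against $1/4$ under \orp. \qed
\end{example}

For completeness, we close with the impossibility result in Theorem~9 of \cite{aw}. We only spell out the argument of \cite{aw,survey}, and claim no simplification here.

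\begin{theorem}\label{thm:imp}
For $n\geq2$, no online mechanism, wasteful or not, is both EFA and PEA.
\end{theorem}

\begin{proof}
Let agents 1 and 2 have utilities $(1,2)$ and $(2,1)$, and let the others like nothing. EFA after the first item forces $p_{11}=p_{21}$. EFA after the second then forces $p_{12}=p_{22}$. Each of the two agents thus expects at most $3/2$, whereas both could have 2. \qed
\end{proof}

\section{Conclusions}

For non-wasteful online mechanisms, strategy-proofness amounts to the item-by-item inequality (\ref{eq:max}), and two applications of the definition are enough to prove it. Table~\ref{tab:results} lists the resulting characterizations and their relation to \cite{aw}.

\begin{table}[h]
\centering
\caption{Non-wasteful online mechanisms with non-negative additive utilities.}
\label{tab:results}
\begin{tabular}{|l|l|l|}
\hline
properties & mechanisms & result in \cite{aw} \\ \hline
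SP & memoryless step & Thm.~1, reproved \\
OSP & step & Thm.~2, reproved \\
SP, EFA & ex ante equivalent to \like & Thm.~3, reproved \\
SP, PEP & memoryless step, serial allocations & Thm.~7, corrected \\
SP, PEP, PEA & as above, and deterministic & Thm.~8, corrected \\
SP, PEP, EFA & min-wise independent order on each instance & Cor.~2, corrected \\
EFA, PEA & none for $n\geq2$ & Thm.~9, recalled \\ \hline
\end{tabular}
\end{table}

Our proof of Theorem~\ref{thm:main} needs the ratio of two positive utilities to be unbounded. It would be interesting to know which mechanisms become strategy-proof when this ratio is bounded, and to describe explicitly all the ways in which priorities can depend on bids as in Example~\ref{exp:bossy}.

\end{document}
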